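\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Bending without stretching: the optimal bias of nearly isometric generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative prior can stabilize an inverse problem, but the distance from the signal to the model remains as a bias. We determine how small this bias can be when the generator has bi-Lipschitz constant $\beta$ close to one. For Gaussian signals with a concentrated spectral tail, we find the exact limiting trade-off between $\beta$ and the bias, including a sharp threshold beyond which the bias is negligible compared with that of principal component analysis. For every fixed $\beta>1$, we also construct generators with $k$ latent variables that capture $r\ll k$ additional directions up to an error exponentially small in $k/r$. This construction applies to arbitrary signal distributions, and the order $k/r$ of the exponent is optimal.
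\end{abstract}

\section{Introduction}

In phase retrieval, ptychography and compressive sensing, prior knowledge about a signal is increasingly supplied by a generative model~\cite{bora,hand}. Searching only over the range of the model suppresses noise. It also creates an error floor, because real signals do not lie exactly in that range.

To be specific, let $y=\cA(f_0)+\varepsilon$ be noisy measurements of $f_0\in\R^n$, and let $\cG\colon\R^k\to\R^n$ be a generator. Complex spaces are identified with real spaces of twice the dimension. The generative reconstruction is $\tilde f=\cG(\tilde z)$, where $\tilde z$ solves
\begin{equation}\label{eq:gen}
\min_z |\cA\circ\cG(z)-y|^2 .
\end{equation}
Aslan, van Leeuwen, Mosk and Salanevich~\cite[Lemma~2]{source} show that, if $\cA$, $\cG$ and $\cA\circ\cG$ have bi-Lipschitz constants $\alpha$, $\beta$ and $\gamma$, then
\begin{equation}\label{eq:source}
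|\tilde f-f_0|\le(1+2\alpha\beta\gamma)\dist(f_0,\cG(\R^k))+2\beta\gamma|\varepsilon| .
\end{equation}
The distance in this bound is the \emph{bias}, and no reconstruction in the range of $\cG$ can have a smaller error. The analysis in~\cite{source} assumes $0<\beta-1\ll1$, and Remark~2 there describes a trade-off in which a smaller $\beta$ entails a larger bias. The experiments use principal component analysis (PCA), which is the best choice for $\beta=1$. This raises the question of how much bias a nearly isometric generator can remove compared with PCA.

Earlier work suggests that the gain is small. In the worst case over an ellipsoid, no method with a continuous encoder improves on the best linear space~\cite{dhm}. Stable manifold widths~\cite{cdpw} and Lipschitz widths~\cite{pw} are controlled by entropy numbers. In particular, \cite{cdpw} matches the $m$-th entropy number up to a factor $3$ using $26m$ latent variables and Lipschitz constants $2$, with a decoder that need not be injective. For random signals, there are precise results for shallow autoencoders on Gaussian data~\cite{shevchenko}, and gains over PCA that come from higher-order statistics~\cite{mendes}. Bi-Lipschitz constraints have also been proposed for training autoencoders~\cite{zhan}. We know of no earlier result that determines the optimal mean-square bias near $\beta=1$.

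In this paper we compute it in high dimension. Suppose that PCA discards effectively $r\ll k$ components of a Gaussian signal. We prove that the optimal squared bias, divided by that of PCA, is
\begin{equation}\label{eq:curve}
\cos^2\min\Big\{\frac{\sqrt{\beta-1}\,\log(k/r)}{\zeta},\ \frac\pi2\Big\}+o(1),
\end{equation}
where $\zeta=1.1996\ldots$ is the positive root of $\zeta\tanh\zeta=1$. Thus the bias becomes negligible precisely when $(\beta-1)\log^2(k/r)$ reaches $(\pi\zeta/2)^2=3.55\ldots$. For fixed $\beta>1$ and $r$ equal discarded eigenvalues, the ratio is $\exp(-\Theta_\beta(k/r))$.

Our constructions use slow logarithmic spirals. These, and the link between small distortion and small mean oscillation of the derivative, go back to John~\cite{john}. Spirals are extremal for the planar rotation problem~\cite{gm} and are a standard tool for extending near-isometries~\cite{df,mmmr}; a $1/\log^2$ distortion law for such extensions appears in~\cite{mmmr}. A logarithm of the dimension also governs the uniform approximation of near-isometries by isometries~\cite{matouskova,kalton}. Adding corrections at ever finer scales follows Nash~\cite{nash}. Our new ingredient is to spiral about the zero sets of high-dimensional random fields, and to nest these spirals so that their distortions do not accumulate.

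Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:sharp} shows that~\eqref{eq:curve} is attained. Section~\ref{sec:exp} gives the nested construction. We work out examples in Section~\ref{sec:examples} and discuss what remains open in Section~\ref{sec:conclusion}.

\section{Approximation by well-conditioned generators}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a linear or multilinear map, and $B(z,\rho)$ for a closed ball. The letters $c,C$ and the constants in $O(\cdot)$ are positive and absolute. As in~\cite{source}, $\cG$ is $\beta$-bi-Lipschitz if
\[
\beta^{-1}|z-z'|\le|\cG(z)-\cG(z')|\le\beta|z-z'|\qquad\text{for all }z,z'\in\R^k .
\]
Let $f_0$ be Gaussian with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, where $k<n$ and $\lambda_{k+1}>0$. We may take it centered, with diagonal covariance. Define
\[
\Delta_\beta=\inf_{\cG}\ \E\dist^2(f_0,\cG(\R^k)),
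\]
where the infimum is over $\beta$-bi-Lipschitz maps $\R^k\to\R^n$. Isometries are affine, so $\Delta_1=\sum_{i>k}\lambda_i$ is the squared bias of PCA. The effective number of discarded components is $\Delta_1/\lambda_{k+1}$, and the role of $k/r$ is played by
\[
N=k\lambda_{k+1}/\Delta_1 .
\]

\subsection{Bounding the bias from below}\label{sec:lower}

We first bound the rate at which chords of a nearly isometric curve can turn as their length grows.

\begin{lemma}\label{lem:turn}
Let $0<a\le c$, and let $\phi\colon\R\to\R^n$ satisfy $|t-t'|\le|\phi(t)-\phi(t')|\le\sqrt{1+a^2}\,|t-t'|$. Put $F_t=(\phi(t)-\phi(-t))/(2t)$. For $\nu\ge1$, the angle between $F_1$ and $F_\nu$ is at most
\[
(1+Ca)\frac a\zeta\log\nu+Ca .
\]
\end{lemma}

\begin{proof}
We have $|\phi'|^2\le1+a^2$ almost everywhere, and the mean of $\phi'$ on any interval has norm at least $1$. Hence $\phi'$ has variance at most $a^2$ on every interval.

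Let $T$ be uniform on $[-e^{-\zeta},e^\zeta]$, and let $S=\log|T|$. Then $S$ equals $\zeta\operatorname{sign}T$ minus an independent standard exponential variable, so
\[
\E S=\zeta\tanh\zeta-1=0,\qquad \E S^2=\zeta^2(1-\tanh^2\zeta)+1=\zeta^2 .
\]
Set $P(x)=(\phi'(e^x)+\phi'(-e^x))/2$. Applying Cauchy--Schwarz to $\phi'(\pm e^xT)$ gives $|\E[S\,P(x+S)]|\le a\zeta$. Therefore the Lipschitz function
\[
m(x)=\zeta^{-2}\,\E\Big[S\int_x^{x+S}P(y)\,dy\Big]
\]
satisfies $|m'(x)|=\zeta^{-2}|\E[S\,P(x+S)]|\le a/\zeta$ almost everywhere.

We next compare $m(x)$ with $F_{e^x}$. Both are averages of $P(x+y)$ against probability densities in $y$. The first density is $\zeta^{-2}\E[|S|\mathbf 1\{y\text{ is between }0\text{ and }S\}]$, which vanishes for $y>\zeta$ and is at most $C(1+|y|)e^y$. The second is $e^y\mathbf 1\{y\le0\}$. Relative to the probability measure $e^{y-\zeta}\mathbf 1\{y\le\zeta\}\,dy$, both have $L^2$ norm at most $C$, and under this measure $P(x+y)$ has variance at most $a^2$. Thus $|m(x)-F_{e^x}|\le Ca$.

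Since $|F_t|\ge1$, we get $|m|\ge1-Ca$. So $m/|m|$ moves with speed at most $(1+Ca)a/\zeta$, and the claim follows by integrating over $[0,\log\nu]$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $a=\sqrt{\beta^4-1}\in(0,c]$, and let $\psi$ be the bound of Lemma~\ref{lem:turn} for $\nu=\sqrt{N+1}$. If $\psi\le\pi/2$, then
\[
\Delta_\beta\ge(\cos^2\psi-18a^{2/3})\,\Delta_1 .
\]
\end{lemma}

\begin{proof}
After rescaling the latent variable, $\cG$ multiplies distances by factors in $[1,\sqrt{1+a^2}]$. Write $f_0=f'+WX$, where $X$ is standard Gaussian, $W^2=\operatorname{diag}(\min\{\lambda_i,\lambda_{k+1}\})$, and $f'$ is independent of $X$. By conditioning on $f'$ and translating $\cG$, it suffices to treat $f_0=WX$. Then $\E|f_0|^2=\nu^2\Delta_1$. Choose $z(X)$ measurably so that $\cG(z(X))$ is a nearest point to $WX$, and put $\delta^2=\E|WX-\cG(z(X))|^2$. We may assume $\delta^2\le\Delta_1$.

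The first step is to select directions that the latent variable does not see linearly. The kernel of the $k\times n$ matrix $\E[z(X)X^\top]$ has dimension at least $n-k$. Write $X=Y+u$, where $u$ is the orthogonal projection of $X$ onto this kernel. Then $s^2:=\E|Wu|^2\ge\Delta_1$, because $\Delta_1$ is the sum of the $n-k$ smallest eigenvalues of $W^2$. Define
\[
\bar z=\frac{z(Y+u)+z(Y-u)}2,\qquad \xi=\frac{z(Y+u)-z(Y-u)}2,\qquad
F_t=\frac{\cG(\bar z+t\xi)-\cG(\bar z-t\xi)}{2t}.
\]
Both $\xi$ and $F_t$ are odd in $u$, and $|\xi|\le|F_t|\le\sqrt{1+a^2}\,|\xi|$. Moreover,
\begin{equation}\label{eq:basic}
\E[\xi u^\top]=0,\qquad \|Wu-F_1\|_{L^2}\le\delta,\qquad \|\xi\|_{L^2}\le\|F_1\|_{L^2}\le2s .
\end{equation}

The second step is to show that the long chord $F_\nu$ is almost uncorrelated with $Wu$. Let $(Y',u')$ be a copy of $(Y,u)$ in which $Y'$ is independent of $(Y,u,u')$, and $u'=pu+\sqrt{1-p^2}\,u''$ for a fresh copy $u''$ of $u$ and $p=a^{2/3}$. Primes denote quantities computed from this copy. As $\|\cG(z(X))\|_{L^2}\le2\nu s$, we have $\|\bar z-\bar z'\|_{L^2}\le4\nu s$. Apply the identity
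\[
2\langle x_+-x_-,x'_+-x'_-\rangle=|x_+-x'_-|^2+|x_--x'_+|^2-|x_+-x'_+|^2-|x_--x'_-|^2
\]
to the points $\bar z\pm\nu\xi$, $\bar z'\pm\nu\xi'$ and to their images. This gives
\[
\E\big|\langle F_\nu,F'_\nu\rangle-\langle\xi,\xi'\rangle\big|
\le\frac{a^2}4\,\E\Big(\frac{|\bar z-\bar z'|}\nu+|\xi|+|\xi'|\Big)^2\le16a^2s^2 .
\]
For a square-integrable $H(Y,u)$, let $H^{[l]}$ be the degree-$l$ Hermite component of $u\mapsto\E_YH(Y,u)$. Mehler's formula says $\E\langle H,H'\rangle=\sum_lp^l\|H^{[l]}\|_{L^2}^2$. By oddness and~\eqref{eq:basic}, $\xi^{[l]}=0$ for $l\le2$. Hence
\[
p\,\|F_\nu^{[1]}\|_{L^2}^2\le\E\langle F_\nu,F'_\nu\rangle\le4p^3s^2+16a^2s^2=20a^2s^2 .
\]
Since $Wu$ is linear in $u$, it follows that $|\E\langle Wu,F_\nu\rangle|\le5a^{2/3}s^2$.

The third step transfers this to the short chord. If $\xi\ne0$, Lemma~\ref{lem:turn} applied to $t\mapsto\cG(\bar z+t\xi)/|\xi|$ gives $\langle F_1,F_\nu\rangle\ge|\xi|^2\cos\psi$. Thus, in all cases,
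\[
|F_1-F_\nu\cos\psi|^2\le(\sin^2\psi+2a^2)|\xi|^2\le(\sin\psi+2a)^2|F_1|^2 .
\]
Consequently $\E\langle Wu,F_1\rangle\le s\|F_1\|_{L^2}\sin\psi+9a^{2/3}s^2$, and~\eqref{eq:basic} yields
\[
\delta^2\ge s^2-2s\|F_1\|_{L^2}\sin\psi+\|F_1\|_{L^2}^2-18a^{2/3}s^2\ge(\cos^2\psi-18a^{2/3})s^2 .
\]
As $s^2\ge\Delta_1$, the lemma follows.
\end{proof}

Beyond the angle $\pi/2$ we use a standard covering argument, of the kind behind the entropy bounds in~\cite{cdpw,pw}.

\begin{lemma}\label{lem:cover}
If $\beta\le2$ and $1\le r\le\min\{k,n-k\}$, then $\Delta_\beta\ge r\lambda_{k+r}e^{-Ck/r}$.
\end{lemma}

\begin{proof}
We may assume $\lambda_{k+r}>0$ and scale it to $1$. By conditioning as above, we may take $f_0$ standard Gaussian in a subspace of dimension $d=k+r$. Let $0<\delta\le\sqrt d$. The points $z$ with $|\cG(z)|\le3\sqrt d$ lie in a ball of radius $12\sqrt d$, which has a $\delta/2$-net of size at most $(49\sqrt d/\delta)^k$. If $|f_0|\le2\sqrt d$ and the bias is at most $\delta$, then $f_0$ is within $2\delta$ of the image of this net. A ball of radius $2\delta$ has probability at most $(4\delta/\sqrt d)^d$. So this event has probability at most $C^k(\delta/\sqrt d)^r$, which is at most $1/4$ for $\delta=\sqrt d\,(4C)^{-k/r}$. Also $|f_0|>2\sqrt d$ has probability at most $1/4$. Hence $\Delta_\beta\ge\delta^2/2$.
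\end{proof}

\subsection{Attaining the bound}\label{sec:sharp}

In high dimension, a map $h\colon\R^k\to\R^r$ can act like an orthogonal projection at scales well below $L$ and yet have size only $L\sqrt{r/k}$ at a typical point. It then provides $r$ local coordinates that typical signals hardly use. We turn these coordinates towards the directions that PCA discards.

A \emph{standard field} $g\colon\R^k\to\R^p$ has independent centered Gaussian components with covariance $k^{-1}e^{-|z-z'|^2/2}$. It is stationary, and we take a version with smooth realizations.

\begin{lemma}\label{lem:field}
There is an absolute constant $K$ with the following property. If $0<\epsilon<1$ and $p\le c\epsilon^2k$, then with probability at least $1-Ce^{-c\epsilon^2k}$ we have $|g(0)|\le\epsilon$, the singular values of $Dg(0)$ lie in $[1-\epsilon,1+\epsilon]$, and $\|D^2g\|,\|D^3g\|\le K$ on $B(0,2)$.
\end{lemma}

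\begin{proof}
The entries of $g(0)$, and those of $Dg(0)$, are independent $\mathcal N(0,1/k)$ variables. The first two claims are therefore standard Gaussian tail bounds~\cite{vershynin}. For $m\in\{2,3\}$, consider $Z(z,u,e)=\langle u,\partial_e^mg(z)\rangle$, where $|z|\le2$ and $u,e$ are unit vectors. With $\omega\sim\mathcal N(0,I_k)$,
\begin{align*}
\E(Z(z,u,e)-Z(z',u',e'))^2
&=\frac1k\E\big|u\langle\omega,e\rangle^m\exp(\mathrm i\langle\omega,z\rangle)-u'\langle\omega,e'\rangle^m\exp(\mathrm i\langle\omega,z'\rangle)\big|^2\\
&\le\frac Ck\big(|z-z'|^2+|u-u'|^2+|e-e'|^2\big).
\end{align*}
Sudakov--Fernique comparison with a linear process gives $\E\sup Z\le C$. Since $\operatorname{Var}Z\le15/k$, Gaussian concentration gives $\sup Z\le C$ with probability at least $1-e^{-k}$; see~\cite{vershynin} for both tools. Polarization in $e$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:spiral}
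Suppose $|\vartheta(\rho)-\vartheta(\rho')|\le b|\log(\rho/\rho')|$, and let $\Gamma(t)=(t\sin\vartheta(|t|),\,t\cos\vartheta(|t|))$ for $t\in\R^r$. Then
\[
\big(1-(\zeta^2-1)b^2\big)|t-t'|^2\le|\Gamma(t)-\Gamma(t')|^2\le(1+b^2)|t-t'|^2 .
\]
\end{lemma}

\begin{proof}
We may assume $t,t'\neq0$. Write $|t|/|t'|=e^{2x}$. Then $|\Gamma(t)-\Gamma(t')|^2=|t-t'|^2+\mu\langle t,t'\rangle$, where
\[
0\le\mu=2-2\cos(\vartheta(|t|)-\vartheta(|t'|))\le4b^2x^2 .
\]
If $\langle t,t'\rangle\ge0$, use $|t-t'|^2\ge4\langle t,t'\rangle\sinh^2x$. Otherwise use $|t-t'|^2\ge4|\langle t,t'\rangle|\cosh^2x$, together with the fact that $x^2/\cosh^2x$ has maximum $\zeta^2-1$, attained at $x=\pm\zeta$.
\end{proof}

\begin{theorem}\label{thm:curve}
Consider a sequence of problems in which $N\to\infty$ and $(\beta-1)\log^2N\to\tau\in[0,\infty]$. Assume that the spectral tail is concentrated, in the sense that there are integers $1\le r\le n-k$ with
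\begin{equation}\label{eq:tail}
\log(k/r)=(1+o(1))\log N,\qquad\sum_{i>k+r}\lambda_i=o(\Delta_1).
\end{equation}
Then
\[
\frac{\Delta_\beta}{\Delta_1}\longrightarrow\cos^2\min\Big\{\frac{\sqrt\tau}\zeta,\frac\pi2\Big\}.
\]
The lower bound holds without~\eqref{eq:tail}.
\end{theorem}

\begin{proof}
If $\sqrt\tau/\zeta<\pi/2$, then in Lemma~\ref{lem:lower} we have $a\sim2\sqrt{\beta-1}\to0$ and $\psi\to\sqrt\tau/\zeta$. This proves the lower bound. For the upper bound we may assume $\tau>0$, since $\Delta_\beta\le\Delta_1$. Fix $\psi\in(0,\pi/2]$ with $\zeta\psi<\sqrt\tau$. It suffices to show $\Delta_\beta\le(\cos^2\psi+o(1))\Delta_1$.

The first step is to define the generator. By~\eqref{eq:tail}, we may ignore all but the first $k+r$ coordinates of $f_0$, which we write as $f=(x,v)\in\R^k\times\R^r$. Put $V=\E|v|^2\le\Delta_1$ and
\[
q=\log^{-3}(k/r),\qquad L=q\sqrt{Vk/r},\qquad R=q^3L,\qquad w=\sqrt V/q,\qquad b=\frac{\psi}{\log(R/w)} .
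\]
Then $b\sim2\psi/\log N$ and $q=o(b^2)$. Let $\vartheta(\rho)$ equal $\psi$ for $\rho\le w$, $b\log(R/\rho)$ for $w\le\rho\le R$, and $0$ for $\rho\ge R$.

Let $h(z)=Lg(z/L)$, where $g$ is an $\R^r$-valued standard field independent of $f$. Let $\cC$ be the closed set of points $z$ such that $Dh(z)$ has singular values in $[1-q,1+q]$ and $\|D^2h\|\le K/L$ on $B(z,L)$. Let $\chi(z)$ be $2-\dist(z,\cC)/(qL)$, clipped to $[0,1]$. With $t=h(z)$ and $\theta=\chi(z)\vartheta(|t|)$, define
\[
\cG(z)=(z,0)+M(z)\big(t\sin\theta,\ t(\cos\theta-1)\big),\qquad M(z)(y_0,y_1)=(Dh(z)^\top y_1,\ y_0).
\]
For $z_*\in\cC$, let $Q$ be the polar factor of $Dh(z_*)$, so that $QQ^\top=I$. On $B(z_*,3qL)$ we have $\|Dh-Q\|\le Cq$. There $M(z)$ is within $Cq$ of the linear isometry $\bar M(y_0,y_1)=(Q^\top y_1,y_0)$. Since $\theta=0$ unless $\chi(z)>0$ and $|t|<R$, we obtain
\begin{equation}\label{eq:disp}
|\cG(z)-(z,0)|\le C\min\{R,|h(z)|\}\qquad\text{for all }z .
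\end{equation}

The second step is to bound the distortion. Let $\xi=z'-z$ and $d=|\xi|$. If $d\ge q^2L$, or if $\chi(z)=\chi(z')=0$, then $\cG(z')-\cG(z)=(\xi,0)+O(qd)$. Otherwise both points lie in some ball $B(z_*,3qL)$ with $z_*\in\cC$. In the formula for $\cG(z')$, replacing $\chi(z')$ by $\chi(z)$ and $M(z')$ by $M(z)$ costs $O(Rd/(qL))=O(qd)$. Also $t'-t=Q\xi+O(qd)$, where $t'=h(z')$. Hence
\[
\cG(z')-\cG(z)=\big((I-Q^\top Q)\xi,0\big)+\bar M\big(\Gamma(t')-\Gamma(t)\big)+O(qd),
\]
where $\Gamma$ is the spiral with angle function $\chi(z)\vartheta$. The two main terms are orthogonal. By Lemma~\ref{lem:spiral}, in all cases
\[
1-(\zeta^2-1)b^2-Cq\le|\cG(z')-\cG(z)|^2/d^2\le1+b^2+Cq .
\]
After rescaling the latent variable, every realization is $\beta'$-bi-Lipschitz with $\beta'^4=1+(1+o(1))\zeta^2b^2$. Thus $(\beta'-1)\log^2N\to\zeta^2\psi^2<\tau$, and eventually $\beta'\le\beta$.

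The third step is to bound the bias. We have $\E|h(x)|^2=q^2V$. By Lemma~\ref{lem:field} and Markov's inequality, the event
\[
x\in\cC,\qquad |v|\le w/2,\qquad |h(x)|\le w/4
\]
has probability $1-o(1)$. On this event take $z_*=x$ and $z=x+Q^\top v\sin\psi$. Then $\chi(z)=1$ and $t=v\sin\psi+h(x)+O(q|v|)$, so $|t|\le w$ and $\theta=\psi$. Substitution gives
\[
f-\cG(z)=\big(-Q^\top v\sin\psi\cos\psi,\ v\cos^2\psi\big)+O(q|v|+|h(x)|).
\]
The main term has norm $|v|\cos\psi$. Off the event, \eqref{eq:disp} bounds the bias by $|v|+C|h(x)|$, whose fourth moment is $O(V^2)$. So the complement contributes $o(V)$, and the expected squared bias is at most $(\cos^2\psi+o(1))V$. Some realization of $g$ does at least as well.
\end{proof}

\subsection{Towards an exponentially small bias}\label{sec:exp}

After a full quarter turn, the coordinate $h$ represents $v$, and only the small quantity $h(x)$ is lost. A finer field can in turn represent $h(x)$, and so on. We now show that of order $k/r$ such steps together cost, up to a constant factor, only the distortion of one.

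Let $q>0$ be smaller than a sufficiently small absolute constant, let $L_0>0$, and put
\[
L_j=q^jL_0,\qquad R_\sigma=q^{3+\sigma}L_0,\qquad\Lambda=\log(1/q).
\]
Let $h_1,\dots,h_J\colon\R^k\to\R^r$ be smooth, with $Jr\le k$, and write $h=(h_1,\dots,h_J)$. Call a point $z$ \emph{$j$-regular} if
\begin{enumerate}
\item[(a)] $\sum_{i\le j}|h_i(z)|^2/L_i^2\le q^6$;
\item[(b)] the Jacobian of $(h_1,\dots,h_j)$ at $z$ has singular values in $[1-q^3,1+q^3]$;
\item[(c)] $\|\sum_{i\le j}L_iD^2\langle u_i,h_i\rangle(z)\|\le2K|u|$ for all $u\in(\R^r)^j$;
\item[(d)] $\|D^mh_i\|\le KL_i^{1-m}$ on $B(z,L_i)$ for $i\le j$ and $m\in\{2,3\}$.
\end{enumerate}
A $j$-regular point is $i$-regular for every $i\le j$. From now on, $\cC$ denotes the closed set of $J$-regular points.

For $\sigma\in[j-1,j]$ and $\theta=\frac\pi2(\sigma-j+1)$, define the linear isometry
\[
U(\sigma)(t_1,\dots,t_J)=(t_1,\dots,t_{j-1},\ t_j\sin\theta,\ t_j\cos\theta,\ t_{j+1},\dots,t_J),
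\]
whose output blocks are numbered $0,\dots,J$. This continuous path starts at $U(0)t=(0,t)$ and shifts the blocks to the left one at a time. For noninteger $\sigma$,
\begin{equation}\label{eq:U}
U(\sigma)^\top U'(\sigma)=0,\qquad|U'(\sigma)t|=\tfrac\pi2|t_{\lceil\sigma\rceil}| .
\end{equation}
Set $M(z)y=(\sum_{i\ge1}Dh_i(z)^\top y_i,\ y_0)$ and
\[
\Phi_\sigma(z)=(z,0)+M(z)\big(U(\sigma)-U(0)\big)h(z).
\]
For $\sigma\le j$, this involves only $h_1,\dots,h_j$, and we then drop the later blocks from $h$, $U$ and $M$. The generator shifts more blocks as $z$ approaches $\cC$:
\begin{equation}\label{eq:G}
\cG(z)=\Phi_{s(z)}(z),\qquad\text{where}\quad R_{s(z)}=\min\{R_0,\max\{R_J,\dist(z,\cC)\}\}.
\end{equation}

\begin{lemma}\label{lem:lin}
Let $z_*$ be $j$-regular, and let $Q$, with row blocks $Q_1,\dots,Q_j$, be the polar factor of the Jacobian in {\rm(b)}. For $\sigma\le j$, define the linear isometries
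\[
\bar My=\Big(\sum_{i=1}^jQ_i^\top y_i,\ y_0\Big),\qquad T_\sigma\xi=\big((I-Q^\top Q)\xi,0\big)+\bar MU(\sigma)Q\xi .
\]
If $q^3\le\rho\le2q$, then on $B(z_*,\rho L_j)$ the norms $\|Dh-Q\|$, $\|M-\bar M\|$ and $\|D\Phi_\sigma-T_\sigma\|$ are at most $C\rho$.
\end{lemma}

\begin{proof}
On this ball, (d) gives $\|Dh_i(z)-Dh_i(z_*)\|\le K\rho q^{j-i}$. Summing over $i$ and using (b) proves the first two bounds. It follows that $|h_i(z)-h_i(z_*)|\le2\rho q^{j-i}L_i$, so (a) gives $\sum_{i\le j}|h_i(z)|^2/L_i^2\le C\rho^2$.

Let $y=(U(\sigma)-U(0))h(z)$, and put $u_i=y_i/L_i$ for $1\le i\le j$. We have $|y_i|\le|h_i(z)|+|h_{i+1}(z)|$, with the last term absent for $i=j$. Hence $|u|\le C\rho$. By the product rule, with $u$ held fixed in the last term,
\[
D\Phi_\sigma(z)\xi=(\xi,0)+M(z)(U(\sigma)-U(0))Dh(z)\xi+\Big(\sum_{i\le j}L_iD^2\langle u_i,h_i\rangle(z)\,\xi,\ 0\Big).
\]
The first two terms add up to $T_\sigma\xi+O(\rho|\xi|)$. By (c) at $z_*$ and the third-derivative bound in (d), the matrix in the last term has norm at most $2K|u|+K\rho\sum_i|u_i|q^{j-i}\le C\rho$.
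\end{proof}

\begin{lemma}\label{lem:bilip}
For any smooth $h$, the map~\eqref{eq:G} satisfies $|\cG(z)-(z,0)|\le R_0$ and
\[
|\cG(z')-\cG(z)|=\big(1+O(\Lambda^{-2})\big)|z'-z|\qquad\text{for all }z,z'\in\R^k .
\]
\end{lemma}

\begin{proof}
Let $0<\sigma<s(z)$ be noninteger and $i=\lceil\sigma\rceil$. Then $\dist(z,\cC)\le R_\sigma\le q^2L_i$. Condition (a) and Lemma~\ref{lem:lin}, at a nearest point of $\cC$, give $|h_i(z)|\le R_i+2R_\sigma\le3R_\sigma$. Thus
\begin{equation}\label{eq:speed}
|U'(\sigma)h(z)|+|\partial_\sigma\Phi_\sigma(z)|\le CR_\sigma\qquad(\sigma<s(z)).
\end{equation}
Integration gives $|\cG(z)-(z,0)|\le CR_0/\Lambda\le R_0$.

Now put $\xi=z'-z$ and $d=|\xi|$. Let $j\in\{1,\dots,J\}$ be the largest index with $d\le qL_j$, or $j=0$ if there is none. Set $s=\min\{s(z),j\}$ and $s'=\min\{s(z'),j\}$, and label the points so that $s\le s'$. If $j<J$, then $R_j<qd$. So, by~\eqref{eq:speed}, in every case
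\[
\cG(z')-\cG(z)=\Phi_{s'}(z')-\Phi_s(z)+O(qd).
\]
Since $q=O(\Lambda^{-2})$, we are done if $s'=0$.

Otherwise let $i=\lceil s'\rceil\le j$, and let $z_*\in\cC$ be nearest to $z'$. Then $|z'-z_*|\le q^2L_i$ and $d\le qL_i$, so both points lie in $B(z_*,2qL_i)$. Lemma~\ref{lem:lin} at level $i$ gives
\[
\Phi_{s'}(z')-\Phi_s(z)=T_s\xi+\bar My+O(qd+q|y|),\qquad y=\int_s^{s'}U'(\sigma)h(z')\,d\sigma .
\]
A clipped distance function is $1$-Lipschitz, so $\int_s^{s'}R_\sigma\,d\sigma=(R_s-R_{s'})/\Lambda\le d/\Lambda$. Hence $|y|\le Cd/\Lambda$. For the cross term, \eqref{eq:U} and~\eqref{eq:speed} give
\begin{align*}
|\langle T_s\xi,\bar My\rangle|
&=\Big|\int_s^{s'}\big\langle(U(s)-U(\sigma))Q\xi,\ U'(\sigma)h(z')\big\rangle\,d\sigma\Big|\\
&\le Cd\int_s^{s'}(\sigma-s)R_\sigma\,d\sigma\le\frac{Cd}\Lambda\int_s^{s'}R_\sigma\,d\sigma\le\frac{Cd^2}{\Lambda^2},
\end{align*}
where the second inequality is integration by parts. As $|T_s\xi|=d$, the claim follows.
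\end{proof}

We now take the $h_j$ independent, with $h_j(L_j\,\cdot)/L_j$ a standard field.

\begin{lemma}\label{lem:capture}
Let $1\le J\le cq^{10}k/r$ and $w=q^4L_1$. For each fixed $f=(x,v)$ with $|v|\le w$, with probability at least $1-CJe^{-cq^{10}k}$,
\[
\dist(f,\cG(\R^k))\le e^{-J}w .
\]
\end{lemma}

\begin{proof}
We take one Newton step per scale. Let $z_0=x$ and $e_j=f-\Phi_j(z_j)$, so that $e_0=(0,v)$. If $z_{j-1}$ is $j$-regular, put $z_j=z_{j-1}+T_j^\top e_{j-1}$, with $T_j$ taken from Lemma~\ref{lem:lin} at $z_{j-1}$. Otherwise put $z_j=z_{j-1}$.

The pair $(z_{j-1},e_{j-1})$ depends only on $h_1,\dots,h_{j-1}$. By stationarity, the recentered fields
\[
g_j(y)=h_j(z_{j-1}+L_jy)/L_j
\]
are therefore independent standard fields. We work on the event of Lemma~\ref{lem:field} for $(g_1,\dots,g_J)$, with $\epsilon=q^5$. We also require $|Dg_j(0)\pi e_{j-1}|\le q^5|e_{j-1}|$ for all $j$, where $\pi$ is the projection onto $\R^k$. Given the earlier fields, $Dg_j(0)\pi e_{j-1}$ has law $\mathcal N(0,|\pi e_{j-1}|^2I_r/k)$. So all these conditions hold with the stated probability.

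Put $\delta_j=|e_{j-1}|/L_j$, so that $\delta_1\le q^4$. We prove by induction that
\begin{equation}\label{eq:rec}
\delta_{j+1}\le3q^{-1}|g_j(0)|+\delta_j/2\qquad(1\le j\le J).
\end{equation}
Let $j\le J+1$, and suppose that~\eqref{eq:rec} holds for all indices below $j$. The triangle inequality in $\ell_2$ gives $|(\delta_1,\dots,\delta_j)|\le8q^4$. For $i\le\min\{j,J\}$, put
\[
b_i=\frac{|z_{j-1}-z_{i-1}|}{L_i}\le\sum_{l=i}^{j-1}q^{l-i}\delta_l .
\]
By Young's convolution inequality, $|b|\le16q^4$.

We claim that $z_{j-1}$ is $\min\{j,J\}$-regular. In the coordinates of $g_i$, this point is at distance $b_i\le1$ from the origin, which gives (d). Next, $|h_i(z_{j-1})|/L_i\le|g_i(0)|+2b_i$, which gives (a). The stacked Jacobian differs from the stack of the $Dg_i(0)$ by at most $K|b|$ in norm, which gives (b). Finally, the matrix in (c) has norm at most $K|u|+K\sum_i|u_i|b_i\le2K|u|$.

Now let $j\le J$. Since $|e_{j-1}|\le q^3L_j$, Lemma~\ref{lem:lin} applies with $\rho=q^3$ and yields
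\[
e_j=(I-T_jT_j^\top)e_{j-1}-\big(\Phi_j(z_{j-1})-\Phi_{j-1}(z_{j-1})\big)+O(q^3|e_{j-1}|).
\]
The middle term has norm at most $\sqrt2\,\|M(z_{j-1})\|\,|h_j(z_{j-1})|\le3L_j|g_j(0)|$. The orthogonal complement of the range of $T_j$ is $Q_j^\top\R^r\times\{0\}$. So the first term has norm $|Q_j\pi e_{j-1}|\le(q^5+q^3)|e_{j-1}|$. Dividing by $L_{j+1}=qL_j$ gives $\delta_{j+1}\le3q^{-1}|g_j(0)|+Cq^2\delta_j$, which proves~\eqref{eq:rec}.

Taking $j=J+1$ above shows that $z_J\in\cC$. Hence $\cG(z_J)=\Phi_J(z_J)$, and
\[
|f-\cG(z_J)|=\delta_{J+1}L_{J+1}\le8q^Jw\le e^{-J}w. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:exp}
There is an absolute constant $C_0$ with the following property. Let $1<\beta\le2$, $\kappa=\exp(-C_0/\sqrt{\beta-1})$, $1\le r\le\kappa k$ and $w>0$. There is a random map $\cG\colon\R^k\to\R^{k+r}$, all of whose realizations are $\beta$-bi-Lipschitz, such that every $f=(x,v)\in\R^k\times\R^r$ satisfies
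\[
\E_{\cG}\dist^2(f,\cG(\R^k))\le w^2e^{-\kappa k/r}+\kappa^{-1}|v|^2\,\mathbf 1\{|v|>w\}.
\]
In particular, every probability distribution on the slab $\{|v|\le w\}$ admits a $\beta$-bi-Lipschitz generator with mean-square bias at most $w^2e^{-\kappa k/r}$.
\end{theorem}

\begin{proof}
Take $q=\kappa^{1/11}$, $L_0=w/q^5$ and $J=\lfloor cq^{10}k/r\rfloor$. Then $\Lambda^{-2}=121(\beta-1)/C_0^2$. For large $C_0$, Lemma~\ref{lem:bilip} shows that $\cG$ is $\beta$-bi-Lipschitz and that the bias never exceeds $|v|+w/q^2$. This settles the case $|v|>w$.

For $|v|\le w$, put $\ell=\kappa k/r\ge1$. Then $c\ell/q\le J\le q^{10}k$ and $q^{10}k\ge\ell/q$. So the failure probability in Lemma~\ref{lem:capture} is at most $e^{-c\ell/q}$, and the expected squared bias is at most $5q^{-4}e^{-c\ell/q}w^2\le e^{-\ell}w^2$. The last assertion follows from Fubini's theorem.
\end{proof}

\begin{corollary}\label{cor}
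For Gaussian signals, $1<\beta\le2$ and $1\le r\le\min\{\kappa^2k,n-k\}$,
\[
r\lambda_{k+r}\,e^{-Ck/r}\le\Delta_\beta\le r\lambda_{k+1}\,e^{-\kappa^2k/r}+\sum_{i>k+r}\lambda_i .
\]
\end{corollary}

\begin{proof}
The lower bound is Lemma~\ref{lem:cover}. For the upper bound, apply Theorem~\ref{thm:exp} to the first $k+r$ coordinates, with $\ell=\kappa k/r\ge1/\kappa$ and $w^2=8\lambda_{k+1}r\ell$. We have $|v|^2\le\lambda_{k+1}Z$ for a $\chi^2_r$ variable $Z$, and
\[
\E[Z\mathbf 1\{Z>8r\ell\}]\le8\,\E e^{Z/4-r\ell}=8\cdot2^{r/2}e^{-r\ell}\le12e^{-\ell}.
\]
These coordinates thus contribute at most $20r\lambda_{k+1}\ell e^{-\ell}\le r\lambda_{k+1}e^{-\kappa\ell}$.
\end{proof}

\begin{remark}
Suppose that $\cA$ is $\alpha$-bi-Lipschitz, so that we may take $\gamma=\alpha\beta$. By~\eqref{eq:source}, the best noiseless mean-square error of~\eqref{eq:gen} over $\beta$-bi-Lipschitz generators lies between $\Delta_\beta$ and $(1+2\alpha^2\beta^2)^2\Delta_\beta$. For fixed $\alpha$, the threshold and the exponential rates therefore carry over to the reconstruction error. The lower bounds hold for every measurement map, including intensity measurements.
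\end{remark}

\section{Examples}\label{sec:examples}

\emph{White imperfections.} Suppose that the signal is a Gaussian element of a $k$-dimensional affine model plus white Gaussian imperfections, an instance of the setting in~\cite[Section~II-B]{source}. Then $\lambda_{k+1}=\dots=\lambda_n$, and~\eqref{eq:tail} holds with $r=n-k$ and $N=k/r$. Theorem~\ref{thm:curve} gives~\eqref{eq:curve}. For fixed $\beta\in(1,2]$ and $k/r\to\infty$, Corollary~\ref{cor} gives
\[
\Delta_\beta/\Delta_1=\exp(-\Theta_\beta(k/r)).
\]
For instance, the best hyperplane has mean-square distance $1$ from a standard Gaussian vector in $\R^n$, while the best $1.001$-bi-Lipschitz image of $\R^{n-1}$ has mean-square distance $e^{-\Theta(n)}$.

\emph{Smooth signals.} Let $\lambda_i=\exp(-i^s)$ with $0<s\le1$, and let $n\ge2k$ be arbitrary. Then $N\asymp_s k^s$, and~\eqref{eq:tail} holds with $r=\lceil k^{1-s}\log k\rceil$. So PCA is asymptotically optimal if and only if $(\beta-1)\log^2k\to0$, and the threshold lies at
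\[
\beta-1=\Big(\frac{\pi\zeta}{2s\log k}\Big)^2 .
\]
For fixed $\beta\in(1,2]$, taking $r=\lceil k^{1-s/2}\rceil$ in Corollary~\ref{cor} gives $\Delta_\beta/\Delta_1=\exp(-\Theta_{\beta,s}(k^{s/2}))$.

\emph{Rough signals.} Let $\lambda_i=i^{-s}$ with $s>1$ and $n\ge2k$. Lemma~\ref{lem:cover} with $r=k$ shows that no generator with $\beta\le2$ improves on PCA by more than a factor depending only on $s$.

\section{Conclusion and discussion}\label{sec:conclusion}

We have quantified the trade-off between the conditioning of a generator and its bias. Under~\eqref{eq:tail}, the assumption $\beta-1\ll1$ limits a generator to the accuracy of PCA only when $\beta-1$ is small compared with $1/\log^2N$. On that scale the optimal bias follows an explicit cosine law. For fixed $\beta>1$ it can be exponentially smaller than that of PCA.

These results concern high dimensions. The constant $\kappa$ is very small, and we claim no gain at the size $n=64$ used in~\cite{source}. The two exponents in Corollary~\ref{cor} agree in their dependence on $k/r$, but we have not determined the best dependence on $\beta$ above the threshold. Finally, our generators come from an existence proof. It remains open whether networks of moderate size can realize them, and whether~\eqref{eq:gen} can then be solved efficiently.

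\end{document}
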